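# Distributed ADMM with a fixed number of averaging rounds: the role of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact averaging, the Alternating Direction Method of Multipliers (ADMM) converges for all convex objectives and all penalty parameters. We ask whether this remains true when each average is replaced by a fixed number $B$ of communication rounds over a directed network. The answer depends on the dimension of the decision variable. In dimension one, a value of $B$ determined by the network alone works for every closed convex objective and every penalty. In higher dimensions, no large $B$ has this property unless the $B$-round mixing matrix is symmetric. For quadratic objectives with condition number $\kappa$, we determine the required number of rounds asymptotically. It is proportional to $\log\kappa$, and its leading constant in dimension two is half of that in every higher dimension.

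## I. Introduction

We consider $n\ge 2$ agents that cooperate over a directed network to solve

$$\min_{x\in\mathbb R^m}\ \sum_{i=1}^n f_i(x), \tag{P1}$$

where the convex function $f_i$ is available only to agent $i$. ADMM alternates local minimizations with a network-wide average. It converges for every penalty $\rho>0$, without smoothness or strong convexity, and it tolerates summable errors [1]. Versions that tolerate relative errors use corrective steps or auxiliary iterates [2].

The ADMM methods for directed networks differ in how they compute the average. DC-DistADMM [3] covers nonsmooth objectives by tightening the consensus tolerance, so the number of rounds per iteration grows. The method of [4] computes exact averages in finite time. Rokade and Kalaimani [5] simply run $B$ rounds of linear averaging, using the balancing weights of [6]. Their convergence theorem assumes $\mu$-strongly convex, $L$-smooth objectives, a penalty below $\mu/4$, and a lower bound on $B$ that involves $\mu$ and $L$. Yi and Freris [7] analyze a variant with local gradient steps, a penalty of order $\mu$, and $B$ of order $\log(L/\mu)$.

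The simulations in [5] converge over a wide range of penalties, and that paper asks whether smoothness and strong convexity can be relaxed. This suggests the following question. *Can $B$ be chosen once, from the network alone, so that the algorithm converges for all convex objectives and all penalties?* The answer turns on the dimension $m$, which does not appear in the conditions of [5], [7].

Our contributions are the following.

- For $m=1$, the answer is yes (Theorem 1). It suffices to take $B$ of order $\log n/\log(1/\delta)$, where $\delta$ is the contraction factor of one round. Nonsmooth objectives and local constraints are allowed. Unlike [3], [4], the averaging is neither exact nor increasingly long.
- For $m\ge2$, the answer is no for every large $B$ whose mixing matrix is not symmetric (Theorem 2). If $\alpha_B$ is the asymmetry of that matrix, quadratic problems start to diverge at a condition number of order $\alpha_B^{-8}$ for $m=2$, and $\alpha_B^{-4}$ for $m\ge3$.
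- We deduce the exact leading constant in the number of rounds needed for quadratic problems (Corollary 1).

Asymmetry is known to destabilize related methods, including saddle-point dynamics [8] and EXTRA [9]. Those results exhibit particular networks. Theorem 2 applies to every network, at arbitrarily high averaging accuracy, and has a matching convergence statement.

Sections II and III describe the problem and the algorithm. Section IV states the results and outlines their proofs. Section V works out an example, and Section VI concludes. Complete proofs are in the appendix.

**Notation:** Let $\mathbf 1$ be the all-ones vector, $J=\mathbf 1\mathbf 1^T/n$ and $\Pi=I-J$. Let $e_j$ be the $j$th coordinate vector, $\mathbf 1_{\mathcal S}$ the indicator vector of a set $\mathcal S$, and $[j]=\{1,\dots,j\}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the induced norm, and $\langle X,Y\rangle=\operatorname{Tr}(\overline X^TY)$. The imaginary unit is $\mathrm i$.

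## II. Problem Formulation

The agents are the nodes of a directed graph $G$. Let $C_{ij}=1$ if there is an edge from $j$ to $i$, and $C_{ij}=0$ otherwise. Let $D=\operatorname{diag}(d_1^{\rm out},\dots,d_n^{\rm out})$ contain the out-degrees.

**Assumption 1.** $G$ is strongly connected.

**Assumption 2.** Each $f_i:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and $0\in\sum_i\partial f_i(x^*)$ for some $x^*$.

Let $X\in\mathbb R^{n\times m}$ have the local copies $x_i$ as its rows, and put $f(X)=\sum_if_i(x_i)$. A pair $(X^*,A^*)$ is *primal-dual optimal* if

$$\Pi X^*=0,\qquad JA^*=0,\qquad -A^*\in\partial f(X^*).$$

Such a pair exists by Assumption 2, and the common row of $X^*$ solves (P1).

For $0<\mu\le L$, let $\mathcal Q_m(\mu,L)$ be the class of problems on $\mathbb R^m$ in which each $f_i$ is quadratic and $\mu I\preceq\nabla^2f_i\preceq LI$. We write $\kappa=L/\mu$.

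## III. Algorithm

We study the algorithm of [5] without modification. In communication round $t\ge0$, the node weights and the weight matrix obey

$$w(t+1)=\tfrac12(I+D^{-1}C)\,w(t),\qquad W_t=I-(D-C)\operatorname{diag}(w(t)).$$

The $B$ rounds of iteration $k\ge1$ apply the matrix $M_k=W_{kB-1}\cdots W_{(k-1)B}$.

**Algorithm 1.** Set $Y^0=A^0=0$. For $k\ge0$, compute

$$
\begin{aligned}
X^{k+1}&=\operatorname*{argmin}_X\ f(X)+\langle A^k,X\rangle+\tfrac\rho2\|X-Y^k\|^2,\\
Y^{k+1}&=M_{k+1}X^{k+1},\\
A^{k+1}&=A^k+\rho\,(X^{k+1}-Y^{k+1}).
\end{aligned}
$$

The initial weights are taken small in [5], [6]. We need only the following property.

**Assumption 3.** $w(0)>0$ and $\sup_{i,t}d_i^{\rm out}w_i(t)<1$.

The sum $\sum_id_i^{\rm out}w_i(t)$ is conserved, so it suffices that this sum starts below one. Assumptions 1–3 are in force throughout. Each $W_t$ is column stochastic. Hence $JY^k=JX^k$ and $JA^k=0$ for $k\ge1$.

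**Lemma 1.** *The limit $W=\lim_tW_t$ exists, is doubly stochastic, and satisfies $\delta:=\|W-J\|_2<1$. There are $c_0>0$ and $\nu\in(0,1)$, independent of $B$, such that*

$$\varepsilon_k:=\|M_k-W^B\|_2\le c_0B\nu^{kB}\qquad\text{for all }k\ge1.$$

The proof is in Appendix A. We define the *asymmetry* after $B$ rounds and its decay rate by

$$\alpha_B=\tfrac12\|W^B-(W^B)^T\|_2\le\delta^B,\qquad \tau=\limsup_{B\to\infty}\alpha_B^{1/B}\le\delta .$$

## IV. Main Results

**Theorem 1.** *Let $m=1$ and suppose that*

$$\delta^B\le10^{-3}n^{-26}. \tag{1}$$

*Then, for every $\rho>0$, the iterates $(X^k,A^k)$ of Algorithm 1 converge to a primal-dual optimal point. If the $f_i$ are also smooth and strongly convex, the convergence is geometric.*

*Remark 1.* Theorem 1 extends to any $m$ when each $f_i$ is a sum of functions of single coordinates, since the algorithm then decouples.

**Theorem 2.** *Let $p=8$ if $m=2$, and $p=4$ if $m\ge3$. There are $\bar B$, depending only on $G$ and $w(0)$, and $c_n>0$, depending only on $n$, such that the following hold for all $B\ge\bar B$ and $0<\mu\le L$.*

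*(a) If $\kappa\,\alpha_B^{\,p}\le10^{-7}$, then Algorithm 1 converges geometrically for every problem in $\mathcal Q_m(\mu,L)$ and every $\rho>0$.*

*(b) If $\kappa\,\alpha_B^{\,p}\ge c_n$, then there is a problem in $\mathcal Q_m(\mu,L)$ on which Algorithm 1 with $\rho=\sqrt{\mu L}$ generates an unbounded sequence $\{X^k\}$.*

*Remark 2.* The penalty in (b) is the one that optimizes the worst-case rate of exact ADMM [10]. The divergence occurs from the prescribed zero initialization, with the weights computed online.

Let $B_m(\kappa)$ be the least positive integer such that, for all $B\ge B_m(\kappa)$, Algorithm 1 converges on $\mathcal Q_m(1,\kappa)$ for every $\rho>0$.

**Corollary 1.** *$B_1(\kappa)$ is bounded. If $\tau>0$, then*

$$\lim_{\kappa\to\infty}\frac{B_m(\kappa)\log(1/\tau)}{\log\kappa}=\begin{cases}1/8,&m=2,\\ 1/4,&m\ge3.\end{cases}$$

*The condition $\tau>0$ holds whenever $G$ has a one-way link and $\sum_id_i^{\rm out}w_i(0)<1/2$.*

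We now outline the proofs. Exact ADMM is a Douglas–Rachford iteration [1]. For $m=1$, the difference of two trajectories is multiplied at each step by a matrix

$$T_R=\Pi+(2J-I)R,\qquad R\text{ diagonal},\quad 0\preceq R\preceq I .$$

The Euclidean distance to a solution is only guaranteed to decrease quadratically in the step length, whereas the averaging error is linear in it. We therefore use a different norm.

**Proposition 1.** *Let $\Gamma=160\,n^{26}$. There is a norm $\mathcal N$ on $\mathbb R^n$ such that, for all $z$ and all $R$ as above,*

$$\|z\|\le\mathcal N(z)\le\Gamma\|z\|,\qquad \mathcal N(T_Rz)\le\mathcal N(z)-\|z-T_Rz\| .$$

Norms of this type, and their construction from trajectory lengths, are due to Beyn, Elsner and Vladimirov [11], [12]. Their theory yields some finite $\Gamma$. The point of Proposition 1 is that $\Gamma$ is polynomial in $n$, so that (1) costs only a factor $\log n$ in $B$. Appendix B proves the proposition by cutting trajectories into phases, as is done for products of projections in [13]. The polynomial bound comes from showing that the starting point of a longest trajectory has no large coordinate. Appendix C deduces Theorem 1.

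For Theorem 2, write $f_i(x)=\rho\,(\tfrac12x^TQ_ix-b_i^Tx)$. Let $QX$ be the matrix with rows $Q_ix_i$, and put

$$H(s)=s^{-1}(I-W^B)+sW^B .$$

Call $s\in\mathbb C\setminus\{0\}$ a *root* if $QX+H(s)X=0$ for some nonzero $X\in\mathbb C^{n\times m}$.

**Lemma 2.** *Let all $Q_i$ be positive definite.*

1. *If no root satisfies $|1-s|\le1$, then Algorithm 1 converges geometrically.*
2. *If some root satisfies $0<|1-s|<1$, and $\sum_k(4\sqrt n)^k\varepsilon_k<1/3$, then $\{X^k\}$ is unbounded for some choice of the $b_i$.*

By Lemma 1, the condition on $\varepsilon_k$ holds for all large $B$. Appendix D proves Lemma 2. Appendix E excludes roots in the disc $|1-s|\le1$ under hypothesis (a), and Appendix F constructs one under hypothesis (b). The construction starts from the slow rotation of Douglas–Rachford iterates near almost parallel subspaces [14], and arranges for the asymmetry to amplify it. Appendix G proves Corollary 1.

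## V. Example

Consider the directed circle with $n\ge3$ and $w_i(0)=1/2$. The weights stay constant, and $W=(I+C)/2$ is normal with eigenvalues $e^{\mathrm i\pi l/n}\cos(\pi l/n)$. Thus

$$\delta=\tau=\cos(\pi/n),\qquad \alpha_B=\max_l\big|\cos^B(\pi l/n)\sin(\pi lB/n)\big| .$$

For three agents, Corollary 1 gives $B_2(\kappa)\sim\frac18\log_2\kappa$ and $B_3(\kappa)\sim\frac14\log_2\kappa$.

Here $\alpha_B=0$ exactly when $n$ divides $B$. If $B$ is a large multiple of $n$, Algorithm 1 converges for all strongly convex quadratics and all penalties. With one more round per iteration, it diverges on some quadratic problem in the plane.

## VI. Conclusion

A fixed number of directed averaging rounds preserves the convergence of ADMM for all objectives and penalties when the decision variable is scalar. From dimension two on, arbitrarily small asymmetry destroys this property. The divergence result applies to every function class containing the quadratics, but we have proved the matching convergence result only for quadratics. We do not know whether the constants $1/8$ and $1/4$ also suffice for all smooth strongly convex objectives. We have not optimized the constants in (1), and our results do not cover small $B$ on slowly mixing networks.

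## References

[1] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, 55, 1992.

[2] J. Eckstein and W. Yao, "Approximate versions of the alternating direction method of multipliers," Optimization Online, 2016.

[3] V. Khatana and M. V. Salapaka, "DC-DistADMM: ADMM algorithm for constrained optimization over directed graphs," arXiv:2003.13742.

[4] W. Jiang and T. Charalambous, "Fully distributed alternating direction method of multipliers in digraphs via finite-time termination mechanisms," arXiv:2107.02019.

[5] K. Rokade and R. K. Kalaimani, "Distributed ADMM with linear updates over directed networks," arXiv:2010.10421.

[6] A. Makhdoumi and A. Ozdaglar, "Graph balancing for distributed subgradient methods over directed graphs," *IEEE CDC*, 2015.

[7] D. Yi and N. M. Freris, "Distributed optimization on directed graphs based on inexact ADMM with partial participation," arXiv:2210.17241.

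[8] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Autom. Control*, 59, 2014.

[9] K. Yuan, B. Ying, X. Zhao and A. H. Sayed, "Exact diffusion for distributed optimization and learning, Part I," arXiv:1702.05122.

[10] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, 62, 2017.

[11] W.-J. Beyn and L. Elsner, "Infinite products and paracontracting matrices," *Electron. J. Linear Algebra*, 2, 1997.

[12] A. Vladimirov, L. Elsner and W.-J. Beyn, "Stability and paracontractivity of discrete linear inclusions," *Linear Algebra Appl.*, 312, 2000.

[13] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements," preprint, 2019.

[14] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang, "The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle," *J. Approx. Theory*, 185, 2014.

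## Appendix

### A. Proof of Lemma 1

The vector $Dw(t)$ evolves by the primitive column-stochastic matrix $(I+CD^{-1})/2$. Hence $w(t)$ converges geometrically to a positive vector $w$ with $(D-C)w=0$. So $W$ is doubly stochastic and irreducible, and its diagonal is positive by Assumption 3. Therefore $W^TW$ is primitive, which gives $\delta<1$.

Choose $\nu\in(\delta,1)$ and $c$ with $\|W_t-W\|_2\le c\nu^t$. For $t=(k-1)B$,

$$M_k-W^B=\sum_{l=0}^{B-1}W^{B-1-l}(W_{t+l}-W)\,W_{t+l-1}\cdots W_t .$$

The range of $W_{t+l}-W$ lies in $\mathbf 1^\perp$, on which $W$ has norm $\delta$. A column-stochastic matrix has norm at most $\sqrt n$. So each term has norm at most $c\sqrt n\,\nu^{kB-1}$. ∎

### B. Proof of Proposition 1

With $x=Rz$ and $g=z-x$, we have $T_Rz=Jx+\Pi g$ and $z-T_Rz=\Pi x+Jg$. Since $\langle x,g\rangle\ge0$,

$$\|T_Rz\|^2+\|z-T_Rz\|^2\le\|z\|^2. \tag{2}$$

In Steps 1–4, all matrices $R$ have entries in $\{0,1\}$. We say that a step *resets* $i$ if $R_{ii}=1$.

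For $\mathcal S\subseteq[n]$, let $F_{\mathcal S}$ be the space of zero-sum vectors supported on $\mathcal S$. If a step resets no element of $\mathcal S$, then both $T_R$ and $T_R^T$ fix $F_{\mathcal S}$ pointwise. Such a step preserves the projection onto $F_{\mathcal S}$ and, by (2), does not increase the distance to $F_{\mathcal S}$.

Fix a horizon $k_0\ge1$. Let $\Lambda_{\mathcal S}(z)$ be the largest length $\sum_{k<k_0}\|z^k-z^{k+1}\|$ of a trajectory $z^0=z$, $z^{k+1}=T_{R_k}z^k$ that resets no element of $\mathcal S$. This is a seminorm that vanishes on $F_{\mathcal S}$. Put

$$\Gamma_a=1+\max\{\Lambda_{\mathcal S}(z):|\mathcal S|=a,\ \|z\|=1\},\qquad \gamma_a=20\sqrt n\,(n/a)^{22}.$$

We prove $\Gamma_a\le\gamma_a$ for $a=n,\dots,1$ by downward induction. For $a=n$, every step applies $\Pi$, so $\Gamma_n=2$.

Let $1\le a<n$. Choose $\mathcal S$, a unit vector $z$ and a trajectory attaining $\Lambda=\Gamma_a-1$. We may assume $\Lambda>9\sqrt n$. Append one step that resets every index outside $\mathcal S$. Relabel the indices so that $\mathcal S=[a]$ and the first reset times satisfy $t_{a+1}\ge\dots\ge t_n$. Write $x^k=R_kz^k$ and $d_j=\operatorname{dist}(z,F_{[j]})$. For $j>a$, define

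$$v_j=z_j^{t_j}=x_j^{t_j},\qquad \ell_j=\sum_{k\le t_j}\|z^k-z^{k+1}\|^2 .$$

**Step 1: Two inequalities along the trajectory.** The steps before $t_j$ reset nothing in $[j]$, so their total length is at most $\Gamma_j-1$. Step $t_j$ has length at most one. By (2), $\|z^{t_j+1}\|\le1-\ell_j/2$. Hence $\Lambda\le\Gamma_j+(1-\ell_j/2)\Lambda$, that is,

$$\ell_j\le2\Gamma_j/\Lambda. \tag{3}$$

For $j\ge2$, the unit vector $\eta_j=\sqrt{j/(j-1)}\,(e_j-\mathbf 1_{[j]}/j)$ spans the orthogonal complement of $F_{[j-1]}$ in $F_{[j]}$. For $j>a$, it follows that

$$d_{j-1}^2-d_j^2=\langle z,\eta_j\rangle^2=\langle z^{t_j},\eta_j\rangle^2 .$$

Since $\mathbf 1_{[j]}\perp F_{[j]}$, the mean of the first $j$ entries of $z^{t_j}$ is at most $d_j/\sqrt j$ in absolute value. Thus $d_{j-1}^2-d_j^2\le\frac{2j}{j-1}(v_j^2+d_j^2/j)$, or equivalently

$$(j-1)j\,d_{j-1}^2\le j(j+1)d_j^2+2j^2v_j^2 .$$

Summing gives, for $\max\{a,1\}\le s\le n$,

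$$s(s+1)d_s^2\le n(n+1)d_n^2+2\sum_{j>s}j^2v_j^2. \tag{4}$$

**Step 2: The extremal vector has no large coordinate.** A subgradient $\psi$ of the seminorm $\Lambda_{\mathcal S}$ at $z$ satisfies $\|\psi\|\le\Lambda$ and $\langle\psi,z\rangle=\Lambda$. Hence $\psi=\Lambda z$, and

$$\Lambda\,|\langle z,y\rangle|\le\Lambda_{\mathcal S}(y)\qquad\text{for all }y .$$

Taking $y\in F_{\mathcal S}$ shows that $z_1=\dots=z_a$.

Now take $y=e_i-\mathbf 1_{\mathcal S}/a$ with $i>a$. This vector stays fixed until $i$ is reset. That step has length one and produces $(2J-I)\mathbf 1_{\mathcal S}/a$, whose norm is $1/\sqrt a$. So $\Lambda_{\mathcal S}(y)\le1+\Lambda/\sqrt a$, which gives $|z_i-z_1|\le10/(9\sqrt a)$. For $s=\min\{n,\lfloor4a/3\rfloor\}$, we obtain

$$1-d_s^2\le\sum_{a<i\le s}(z_i-z_1)^2\le\tfrac12. \tag{5}$$

**Step 3: Closing the induction.** If $x$ vanishes on $[a]$ and $a\le j\le n$, the Cauchy–Schwarz inequality gives

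$$\|\Pi x\|^2\ge\sum_{i\le j}x_i^2-\frac1j\Big(\sum_{i\le j}x_i\Big)^2\ge\frac aj\sum_{i\le j}x_i^2. \tag{6}$$

Apply (6) to the vectors $x^k$. Using (3), the induction hypothesis, and $t_l\le t_j$ for $l\ge j>a$, we get

$$d_n^2=\|Jz\|^2\le2\|x^0\|^2+2\|J(z-x^0)\|^2\le\frac{2n}a\ell_n\le\frac{8n}{a\Lambda},$$

$$\sum_{j\le l<2j,\ l\le n}v_l^2\le\frac{2j}a\ell_j\le\frac{4j\gamma_j}{a\Lambda}.$$

If $s=n$, then (5) and the first bound give $\Lambda\le16n/a\le64/3$, so $\Gamma_a\le\gamma_a$.

Otherwise put $b=s+1\le n$, so that $4a/3<b\le2a$. Split the sum in (4) into blocks $[j,2j)$ with $j=b,2b,4b,\dots$. Each block contributes at most $32j^3\gamma_j/(a\Lambda)$ to the right side. These bounds sum to at most $64b^3\gamma_b/(a\Lambda)$. The term in $d_n$ is at most $16n^3/(a\Lambda)\le b^3\gamma_b/(a\Lambda)$. With (5), this yields

$$\frac{ab}2\le\frac{65\,b^3\gamma_b}{a\Lambda}.$$

Hence $\Lambda\le520\gamma_b$, and $\Gamma_a\le521\,(3/4)^{22}\gamma_a\le\gamma_a$.

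**Step 4: Unrestricted trajectories.** Let $\Lambda'$ be the largest length of a $k_0$-step trajectory that starts at a unit vector and has $R_0\ne I$. Since $T_I=J$ is idempotent, $\Lambda_\emptyset(z)\le(1+\Lambda')\|z\|$.

Apply the construction preceding Step 1, with $a=0$, to a trajectory attaining $\Lambda'$. Inequality (4) still holds. The argument for (3) now gives $\ell_1\le2(\gamma_1+1)/\Lambda'$.

If $R_k\ne I$, then $x^k$ has a zero entry, so $\|x^k\|^2\le n\|\Pi x^k\|^2$ as in (6). If $R_k=I$ and $k\le t_1$, then $k=t_1\ge1$ and $R_{k-1}\ne I$. In that case

$$\|x^k\|^2=\|Jx^{k-1}\|^2+\|\Pi x^k\|^2\le n\ell_1 .$$

Therefore $\sum_jv_j^2\le2n\ell_1$. As in Step 3, $d_n^2\le2n\ell_1$. Since $d_1=1$, (4) with $s=1$ gives $2\le8n^3\ell_1$. Hence $\Lambda'\le8n^3(\gamma_1+1)$, and $2+\Lambda'\le\Gamma$.

**Step 5: The norm.** These bounds do not depend on $k_0$. Define

$$\mathcal N(z)=\|z\|+\sup_{k_0}\Lambda_\emptyset(z).$$

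Then $\|z\|\le\mathcal N(z)\le\Gamma\|z\|$. Prepending a step to a trajectory, and using (2), shows that $\mathcal N(T_Rz)+\|z-T_Rz\|\le\mathcal N(z)$ when $R$ has entries in $\{0,1\}$. The left side is convex in $R$, so the inequality extends to entries in $[0,1]$. ∎

### C. Proof of Theorem 1

Let $P$ be the proximal map of $f/\rho$, and let $T(z)=\Pi z+(2J-I)P(z)$. Then

$$z-T(z)=\Pi P(z)+J(z-P(z)).$$

So $z$ is a fixed point of $T$ exactly when $(P(z),\rho(P(z)-z))$ is primal-dual optimal. In particular, $z^*=X^*-A^*/\rho$ is a fixed point.

Put $z^k=Y^k-A^k/\rho$, $Y_\perp^k=\Pi Y^k$ and $r_k=\|z^k-T(z^k)\|$. Algorithm 1 gives

$$X^{k+1}=P(z^k),\qquad A^k=\rho(Y_\perp^k-\Pi z^k),\qquad z^{k+1}=T(z^k)+2Y_\perp^{k+1}-Y_\perp^k. \tag{7}$$

Since $m=1$, the map $P$ acts on each coordinate by a nondecreasing $1$-Lipschitz function. Thus $P(z^k)-P(z^*)=R(z^k-z^*)$ for a diagonal $R$ with entries in $[0,1]$. It follows that $T(z^k)-z^*=T_R(z^k-z^*)$, and Proposition 1 gives

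$$\mathcal N(T(z^k)-z^*)\le\mathcal N(z^k-z^*)-r_k .$$

Also, $Y_\perp^{k+1}=(M_{k+1}-J)X^{k+1}$ and $\|\Pi X^{k+1}\|\le r_k$. Hence

$$\|Y_\perp^{k+1}\|\le\delta^Br_k+\varepsilon_{k+1}\|X^{k+1}\| .$$

Let $V_k=\mathcal N(z^k-z^*)+2\Gamma\|Y_\perp^k\|$, so that $\|X^{k+1}\|\le V_k+\|X^*\|$. Condition (1) implies $4\Gamma\delta^B\le2/3$. Therefore

$$
\begin{aligned}
V_{k+1}&\le V_k-r_k-\Gamma\|Y_\perp^k\|+4\Gamma\|Y_\perp^{k+1}\|\\
&\le V_k-\tfrac13r_k-\Gamma\|Y_\perp^k\|+4\Gamma\varepsilon_{k+1}(V_k+\|X^*\|).
\end{aligned}\tag{8}
$$

Since $\sum_k\varepsilon_k<\infty$, the sequence $V_k$ is bounded, and both $\sum_kr_k$ and $\sum_k\|Y^k_\perp\|$ are finite. By (7), $\sum_k\|z^{k+1}-z^k\|<\infty$. The limit $z^\infty$ is a fixed point of $T$, because $r_k\to0$. Then $X^k\to P(z^\infty)$ and $A^k\to-\rho\Pi z^\infty=\rho(P(z^\infty)-z^\infty)$, which is an optimal pair.

For smooth strongly convex $f_i$, the diagonal entries of $R$ can be taken in $[\rho/(\rho+L),\rho/(\rho+\mu)]$. Then $\|2R-I\|_2\le q$ for a fixed $q<1$. The identity $T_R=\frac12\big(I+(2J-I)(2R-I)\big)$ gives $r_k\ge\frac{1-q}2\|z^k-z^*\|$. The negative terms in (8) thus remove a fixed fraction of $V_k$. Since $\varepsilon_k$ decays geometrically, so does $V_k$. ∎

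### D. Proof of Lemma 2

Let $M=W^B$ and $U^k=A^k/\rho$, and let $b$ be the matrix with rows $b_i$. The iteration is

$$(I+Q)X^{k+1}=Y^k-U^k+b,\quad Y^{k+1}=M_{k+1}X^{k+1},\quad U^{k+1}=U^k+X^{k+1}-Y^{k+1}. \tag{9}$$

**Part 1.** Replace $M_k$ by $M$. The resulting affine map on $\{(Y,U):JU=0\}$ fixes $(X^*,A^*/\rho)$. Let $(Y,U)$ be an eigenvector of its linear part with eigenvalue $\lambda$, where $|\lambda|\ge1$. With $X=(I+Q)^{-1}(Y-U)$,

$$\lambda Y=MX,\qquad(\lambda-1)U=(I-M)X .$$

If $\lambda=1$, then $X=JX=Y$ and $QX=-U$. So $\langle X,QX\rangle=0$, and the eigenvector vanishes, which is impossible. If $\lambda\ne1$, then $X\ne0$, and substitution shows that $s=1-1/\lambda$ is a root with $|1-s|\le1$. This is excluded by hypothesis.

The affine map is therefore a contraction in some norm. The coefficients of (9) differ from its coefficients by $O(\varepsilon_{k+1})$, so Lemma 1 gives geometric convergence.

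**Part 2.** The iterates are linear in $b$. Since $\|M_k\|_2\le\sqrt n$ and $(I+Q)^{-1}$ is nonexpansive, the quantity $\|Y^k\|+\|U^k\|+\|b\|$ grows by a factor of at most $4\sqrt n$ per step. Hence $\|X^k\|\le(4\sqrt n)^k\|b\|$.

Suppose that $\{X^k\}$ is bounded for every real $b$, and so for every complex $b$. Put $\zeta=1-s$ and

$$\hat X=\sum_{k\ge1}\zeta^kX^k,\qquad \Xi(b)=\sum_{k\ge1}\zeta^k(M_k-M)X^k .$$

Define $\hat Y$ and $\hat U$ in the same way as $\hat X$. All these series converge, because $|\zeta|<1$ and $U^k$ grows at most linearly. From (9),

$$\hat Y=M\hat X+\Xi(b),\qquad s\hat U=\hat X-\hat Y,\qquad (I+Q)\hat X=\zeta(\hat Y-\hat U+b/s).$$

Eliminating $\hat Y$ and $\hat U$ yields

$$Q\hat X+H(s)\hat X=\frac\zeta s\big(b+(1+s)\,\Xi(b)\big).$$

The linear map $(1+s)\Xi$ has norm less than one, since $|1+s|\le3$. So the right side takes every value in $\mathbb C^{n\times m}$. This contradicts the singularity of $Q+H(s)$. ∎

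### E. Proof of Theorem 2(a)

In Appendices E and F, we take $\bar B$ large enough that $\delta^B\le1/(128n)$, and we write $\alpha=\alpha_B$. Put

$$E=W^B-J,\qquad K=\tfrac12(E-E^T),\qquad S=\Pi-\tfrac12(E+E^T).$$

Then $\|E\|_2\le1/16$, $\|K\|_2=\alpha$, $I-W^B=S-K$, and

$$H(s)=sJ+s^{-1}\big(\Pi-(1-s^2)E\big).$$

Suppose that $QX+H(s)X=0$ with $X\ne0$, $s\ne0$ and $|1-s|\le1$. We show that $\kappa\alpha^p>10^{-7}$, so that Lemma 2 proves (a).

Put $\theta=|s|\le2$, $q=\langle X,QX\rangle>0$, $h=\|JX\|^2$ and $X_\perp=\Pi X$. The condition on $s$ gives $\operatorname{Re}(1/s)\ge1/2$ and $\operatorname{Re}s=\theta^2\operatorname{Re}(1/s)>0$. If $X_\perp=0$, then $q=-sh$, which is impossible. So we may normalize $\|X_\perp\|=1$.

**Step 1: Any dimension.** Write $\langle X_\perp,EX_\perp\rangle=u+\mathrm i\omega$ with $u,\omega$ real. Then $|u|\le1/16$ and $\mathrm i\omega=\langle X_\perp,KX_\perp\rangle$, so $|\omega|\le\alpha\le1/16$. Taking the inner product of the equation with $X$ gives

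$$q+sh+\frac{1-u}s+us=\mathrm i\omega\Big(\frac1s-s\Big). \tag{10}$$

The real part of the left side is at least $q+(1-u+u\theta^2)/2\ge q+13/32$. The right side has modulus at most $|\omega|/\theta+1/8$. Hence $q+1/4\le|\omega|/\theta$, and

$$\theta\le4|\omega|\le\tfrac14,\qquad\theta q\le|\omega|,\qquad\theta^2\le|\omega|. \tag{11}$$

Multiplying (10) by $s$ and using (11), we find

$$|\theta^2h-(1-u)|\le|s^2h+1-u|\le3|\omega|. \tag{12}$$

Thus $h\ge3/(4\theta^2)$. We also have $\|QX\|^2\ge\|\Pi H(s)X\|^2\ge3/(4\theta^2)$.

The bounds on the Hessians give $(\mu/\rho)h\le q$ and $\|QX\|^2\le(L/\rho)q$. So both $\mu/\rho$ and $\rho/L$ are at most $\frac43\theta^2q\le6\omega^2$. Multiplying the two bounds gives

$$1/\kappa\le36\,\omega^4. \tag{13}$$

Since $|\omega|\le\alpha$, this settles the case $m\ge3$.

**Step 2: Dimension two.** For $v\in\mathbb C^2$, let $\tilde v$ be the real $2\times2$ matrix with columns $\operatorname{Re}v$ and $\operatorname{Im}v$. Let $y$ be the mean of the $x_i$, let $g_i=Q_ix_i$, and let $\varsigma$ be the smaller singular value of $\tilde y$.

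The matrix $\tilde x_i^T\tilde g_i=\tilde x_i^TQ_i\tilde x_i$ is positive semidefinite, so its norm is at most its trace $\langle x_i,g_i\rangle$. Because $\tilde y$ is square,

$$\varsigma\|g_i\|\le\|\tilde y^T\tilde g_i\|\le\langle x_i,g_i\rangle+\|x_i-y\|\,\|g_i\| .$$

This is where $m=2$ is used. Summing over $i$ gives $\varsigma\|QX\|\le q+\|QX\|$. By (11), $q\le1/(16\theta)\le\|QX\|$, so $\varsigma\le2$. Since $\|y\|^2-|y^Ty|=2\varsigma^2$, we obtain $n|y^Ty|\ge h-8n$.

Now pair the equation with $X$ without complex conjugation, and multiply by $s$:

$$s\operatorname{Tr}(X^TQX)+s^2n\,y^Ty+\operatorname{Tr}(X_\perp^TSX_\perp)+s^2\operatorname{Tr}(X_\perp^TEX_\perp)=0 .$$

Here $|\operatorname{Tr}(X^TQX)|\le q$ and $8n\theta^2\le128n\omega^2\le|\omega|$. With (11) and (12), this gives

$$|\operatorname{Tr}(X_\perp^TSX_\perp)|\ge\theta^2(h-8n)-\theta q-\theta^2/16\ge1-u-6|\omega| .$$

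Multiply $X$ by a complex number of modulus one so that this trace is real and nonnegative. Write $X_\perp=X_1+\mathrm iX_2$ with $X_1,X_2$ real. The trace equals $\langle X_1,SX_1\rangle-\langle X_2,SX_2\rangle$, while the sum of these two terms is $1-u$. Hence $\langle X_2,SX_2\rangle\le3|\omega|$, and $\|X_2\|^2\le4|\omega|$. Finally,

$$|\omega|=2|\langle X_1,KX_2\rangle|\le4\alpha\sqrt{|\omega|}.$$

So $|\omega|\le16\alpha^2$, and (13) gives $\kappa\alpha^8\ge(36\cdot16^4)^{-1}>10^{-7}$. ∎

### F. Proof of Theorem 2(b)

It suffices to treat $m\in\{2,3\}$, since further decoupled coordinates can be given curvature $\rho$. The hypothesis implies $\alpha>0$. Put $\Delta=S-K$. Inverses of $\Delta$ and $S$ are taken on $\mathbf 1^\perp$ and extended by zero on $\mathbf 1$. All constants in $O(\cdot)$ depend only on $n$.

**Step 1: A $2\times2$ model.** We define a real $n\times(m-1)$ matrix $r$ with $Jr=0$ and $\|r\|\le2$, a vector $\chi$, a number $\omega>0$, and matrices $\Psi$ and $\Phi(\sigma)$. We then study

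$$F(\sigma)=\Phi(\sigma)+\Psi^T\Delta\Psi\qquad\text{at }\sigma=\mathrm i+\omega\xi,\quad|\xi|\le1 .$$

*Case $m=3$.* Let $\omega=\|S^{-1/2}KS^{-1/2}\|_2\in[\alpha/2,2\alpha]$. The normal form of a real skew-symmetric matrix provides $r$ with

$$r^TSr=I,\qquad r^TKr=\omega\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Put $\chi=0$, $\Psi=r$ and $\Phi=\sigma^2I$. Then $F$ is normal, with eigenvalues

$$\sigma^2+1\pm\mathrm i\omega=\mathrm i\omega(2\xi\pm1)+O(\omega^2).$$

Set $\xi_0=1/2$.

*Case $m=2$.* Choose $j$ with $\|Ke_j\|\ge\alpha/\sqrt n$, and put

$$\omega=(Ke_j)^TS^{-1}Ke_j\in\Big[\frac{\alpha^2}{2n},2\alpha^2\Big],\qquad r=\frac{S^{-1}Ke_j}{\sqrt\omega}.$$

Then $r^TSr=1$, $r^TKe_j=\sqrt\omega$, and $e_j^TSr=0$ because $K_{jj}=0$. Put $\chi=e_j$, $\Psi=[\,r\ \ \Pi e_j\,]$ and $\Phi=\operatorname{diag}(\sigma^2,\sigma)$. With $\ell=\Delta_{jj}\in[0,1]$,

$$F=\begin{pmatrix}\sigma^2+1&-\sqrt\omega\\ \sqrt\omega&\sigma+\ell\end{pmatrix},\qquad\det F=\omega\big(1-2(1-\mathrm i\ell)\xi\big)+O(\omega^2).$$

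Set $\xi_0=1/(2-2\mathrm i\ell)$.

In both cases $\operatorname{Re}\xi_0\ge1/4$. Let

$$\mathcal D=\{\mathrm i+\omega\xi:|\xi-\xi_0|\le1/8\}.$$

For large $\bar B$, the number $\omega$ is small. The expansions above and Rouché's theorem then show that $\det F$ has a zero inside $\mathcal D$. They also show that $\|F^{-1}\|_2=O(1/\omega)$ on the boundary $\partial\mathcal D$. Throughout $\mathcal D$, we have $\operatorname{Re}\sigma\ge\omega/8$ and $1/2\le|\sigma|\le3/2$.

**Step 2: The objectives.** Let $\theta=c\,\omega$, where $c\in(0,1/10)$ will depend only on $n$. With $r_i$ the $i$th row of $r$, define

$$v_i=(\theta\sqrt n\,r_i,\ 1)\in\mathbb R^m,\qquad\beta_i=\theta^2+\theta\chi_i,\qquad Q_i=\theta^2I+v_iv_i^T/\beta_i .$$

For small $\theta$, we have $\theta^2I\preceq Q_i\preceq2\theta^{-2}I$. With $\rho=\sqrt{\mu L}$, the problem therefore belongs to $\mathcal Q_m(\mu,L)$ whenever $\kappa\ge4\theta^{-4}$. By the lower bounds on $\omega$, this follows from $\kappa\alpha^p\ge c_n$ with $c_n=4(2n/c)^4$.

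**Step 3: A root.** For $\sigma\in\mathcal D$, the matrix $\Theta=\theta^2I+H(\theta\sigma)$ is invertible, and

$$\Theta^{-1}=\frac J{\theta(\sigma+\theta)}+\theta\sigma\Delta^{-1}+O(\theta^3).$$

Let $\circ$ denote the entrywise product, and put

$$Z(\sigma)=\operatorname{diag}(\beta)+\Theta^{-1}\circ(\mathbf 1\mathbf 1^T+n\theta^2rr^T).$$

Suppose that $Z(\sigma)\eta=0$ with $\eta\ne0$. Let $N$ have rows $\eta_iv_i$, and let $X=-\Theta^{-1}N\ne0$. The equation $Z\eta=0$ says that $v_i^Tx_i=\beta_i\eta_i$. Hence $QX=\theta^2X+N$, and $QX+H(\theta\sigma)X=\Theta X+N=0$. So $\theta\sigma$ is a root whenever $Z(\sigma)$ is singular.

With $\Omega=\Pi+\theta J$, we have, uniformly on $\mathcal D$,

$$\theta^{-1}\Omega Z\Omega=Z_0+O(\theta),\qquad Z_0=\frac J\sigma+\sigma\Delta^{-1}+\frac{rr^T}\sigma+\Pi\chi\chi^T\Pi .$$

On $\mathbf 1$, the matrix $Z_0$ acts as $1/\sigma$. On $\mathbf 1^\perp$, it equals $\sigma(\Delta^{-1}+\Psi\Phi^{-1}\Psi^T)$. It is therefore singular exactly when $F$ is. Otherwise the Woodbury identity gives its inverse on $\mathbf 1^\perp$ as

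$$\sigma^{-1}\big(\Delta-\Delta\Psi F^{-1}\Psi^T\Delta\big).$$

Thus $\|Z_0^{-1}\|_2=O(1/\omega)$ on $\partial\mathcal D$.

Choose $c$ so small that $\|Z_0^{-1}\|_2\,\|\theta^{-1}\Omega Z\Omega-Z_0\|_2<1$ on $\partial\mathcal D$. Every convex combination of the two holomorphic matrix functions is then invertible on $\partial\mathcal D$. By the argument principle, their determinants have equally many zeros in $\mathcal D$. Hence $Z(\sigma)$ is singular for some $\sigma\in\mathcal D$.

The root $s=\theta\sigma$ satisfies $|s|<1$ and

$$|1-s|^2=1-\theta\,(2\operatorname{Re}\sigma-\theta|\sigma|^2)\le1-\tfrac14\theta\omega(1-9c)<1 .$$

Part 2 of Lemma 2 now provides linear terms for which $\{X^k\}$ is unbounded. ∎

### G. Proof of Corollary 1

The claim for $m=1$ follows from Theorem 1.

Let $K_B=\frac12(W^B-(W^B)^T)$. Since $W$ and $W^T$ have the same characteristic polynomial, $K_B$ satisfies a linear recurrence of order $n$. So $(K_B,\dots,K_{B+n-1})$ is an orbit of a fixed linear map. By the Jordan form, the $B$th root of its norm converges, and the limit must be $\tau$.

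Fix $0<\tau_-<\tau<\tau_+<1$. For all large $B$ we have $\alpha_B\le\tau_+^B$. Theorem 2(a) then gives

$$B_m(\kappa)\le\frac{\log\kappa}{p\log(1/\tau_+)}+O(1).$$

Every block of $n$ consecutive large integers contains a $B$ with $\alpha_B\ge\tau_-^B$. Applying Theorem 2(b) in the last block throughout which $\kappa\tau_-^{pB}\ge c_n$ gives

$$B_m(\kappa)\ge\frac{\log\kappa}{p\log(1/\tau_-)}-O(1).$$

Letting $\tau_\pm\to\tau$ proves the limit.

Finally, a one-way link gives $\alpha_1>0$. If $\sum_id_i^{\rm out}w_i(0)<1/2$, then $W$ is strictly diagonally dominant by columns, and hence invertible. The identity $K_1W^B=K_{B+1}-W^TK_B$ yields

$$\alpha_1\le(\alpha_{B+1}+\alpha_B)\,\|W^{-1}\|_2^B .$$

Therefore $\tau\ge1/\|W^{-1}\|_2>0$. ∎
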